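\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\done}{\hspace*{\fill} $\Box$}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\bf A Short Proof of an Inverse Optimality Theorem for a Class of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Rodrigues, Henrion and Abedinpour Fallah, which solves the Hamilton-Jacobi-Bellman (HJB) equation for a class of second order systems affine in the input and in the first state. Up to a total derivative in the cost, the problem is the linear quadratic regulator for a single integrator, so it suffices to complete one square. The two convergence assertions that end the theorem are false if they are detached from the stability provisos that precede them. We prove them under those provisos, in a sharper form: a closed loop trajectory converges to a minimizer of the running cost exactly when it is bounded, and all trajectories converge to the origin if the closed loop running cost is convex and the gain on the nonlinearity is positive. We also show that the HJB solution need not be the optimal cost when the endpoint is free. The same square proves the HJB and Lyapunov assertions of the third order extension.
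\end{abstract}

\begin{center}
{\bf Keywords}: inverse optimality, completion of squares, HJB equation.
\end{center}

\section{Introduction}
\noindent Few nonlinear optimal control problems have an HJB equation that can be solved in closed form. Rodrigues, Henrion and Abedinpour Fallah \cite{source} found several families that do. Their main result, Theorem 4 of \cite{source}, concerns second order systems with one continuous nonlinearity and includes path following by a unicycle. Under algebraic conditions on the coefficients it provides:
\begin{enumerate}
\item an explicit feedback and an explicit solution $V$ of the HJB equation, for a non-negative running cost;
\item conditions under which $V$ is a local or global Lyapunov function;
\item two assertions on the limits of the closed loop trajectories.
\end{enumerate}

Inverse optimality goes back to Kalman \cite{kalman} for linear systems, and to Moylan and Anderson \cite{moylan} in its nonlinear, passivity based form. Reference \cite{jouini} is a recent account in which the cost is defined from a given Lyapunov function. To apply such a result here one would still have to identify that cost with the prescribed one, which is the computation at issue. The only proof of the theorem known to us is the original one. It first derives the form that $V$ must take for an additive feedback. It then expands the HJB equation, introduces two auxiliary polynomials in the gains, determines an unknown function of the first state, and cancels six groups of terms.

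The proof below replaces all of this by two observations. First, the inequalities assumed on the coefficients force an equality, which removes a term from the cost and a term from $V$. Second, after a change of input, one linear combination of the states is a pure integrator, and the running cost is the usual quadratic cost of that integrator minus a total derivative.

The techniques are classical. Adding a total derivative to a cost is Carath\'eodory's method of equivalent problems (see \cite{pesch}). Reference \cite{leitmann} combines it with a change of coordinates, and reference \cite{gruene} surveys its use under the name of rotated cost. The linear combination that we use already appears in \cite{source}: the cost and $V$ are written there in terms of its square, and Example 7 there notes that it is an integrator when the feedback is linear. Our contribution is to make this reduction carry the whole theorem.

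Items 1 and 2 are proved under exactly the original hypotheses. Item 3 needs care. The argument in \cite{source} assumes that a finite cost forces the state to converge and that a convex cost has only one minimizer. We prove item 3 when the provisos of item 2 remain in force, and we show that it is false as an unconditional statement. We also specify in what sense $V$ is an optimal cost, since fixed and free endpoints give different answers even for linear systems \cite{willems}. No result of the cited papers is used in the proofs.

Section \ref{second} treats second order systems, Section \ref{third} treats the third order extension, and Section \ref{conclusions} concludes. A dot denotes the derivative along the controlled dynamics, so that $\dot V$ is a function of $(x,u)$. As in \cite{source}, a Lyapunov function is positive definite with $\dot V\le 0$ in closed loop. Trajectories are solutions continued as far as possible in forward time, and they need not be unique.

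\section{Problem Definition and Short Proof: Second Order Systems}\label{second}
\noindent The problem is
\begin{equation}\label{problem}
\begin{array}{rl}
\inf & \int_0^\infty L(x,u)\,dt,\qquad L(x,u)=Q(x)+ru^2,\\[2pt]
\mbox{s.t.} & \dot x_1=ax_1+f(x_2),\\
& \dot x_2=cx_1+df(x_2)+bu,\qquad x(0)=x_0,
\end{array}
\end{equation}
over locally integrable inputs and their trajectories on $[0,\infty)$, with $r>0$ and $b\neq0$. Its HJB equation is $\inf_u(L+\dot V)=0$ with $V(0)=0$.

Throughout this section we assume the hypotheses of \cite[Theorem 4]{source}, which are as follows. The function $f$ is continuous, $f(0)=0$, and $F(y)=\int_0^yf$ is positive for small $y\neq0$. For some $\beta>0$,
\begin{equation}\label{plant}
c(ad-c)\ge0,\qquad \beta a^2\ge c^2\ge a^2d^2.
\end{equation}
The weights and gains satisfy $q_2>0$, $k_2=\sqrt{q_2/r}$ and
\begin{equation}\label{weights}
\begin{array}{lll}
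q_1=q_2c^2a^{-2}+2rb^{-2}c(ad-c), & k_1=-ca^{-1}k_2 & \mbox{if } a\neq0,\\[2pt]
q_1\ge q_2d^2, & k_1=\sqrt{q_1/r} & \mbox{if } a=0.
\end{array}
\end{equation}
Writing
$$
m=k_1/k_2,\qquad k=b^{-1}(m+d),\qquad s=mx_1+x_2,
$$
the state cost, the feedback and the proposed HJB solution are
\begin{align}
Q&=q_1x_1^2+q_2x_2^2+2rk_1k_2x_1x_2+rb^{-2}(m^2-d^2)f^2,\label{Q}\\
u^*&=-k_1x_1-k_2x_2-kf=-k_2s-kf,\label{feedback}\\
V&=rb^{-1}\left(k_2s^2+2kF-kcx_1^2\right).\label{V}
\end{align}
Here and below $f$ and $F$ are evaluated at $x_2$ unless another argument is shown. The closed loop running cost is $\ell(x)=L(x,u^*(x))$.

We begin by simplifying the hypotheses.

\begin{lemma}\label{collapse}
One has $ma+c=0$, $kc=0$ and
\begin{equation}\label{Qsquares}
Q=rk_2^2s^2+rb^{-2}(m^2-d^2)f^2,\qquad m^2\ge d^2.
\end{equation}
If $k\neq0$, then $a=c=0$, $m>0$ and $bk>0$.
\end{lemma}
{\bf Proof.}
By (\ref{plant}),
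$$
(ad-c)^2=(a^2d^2-c^2)-2c(ad-c)\le0,
$$
so $c=ad$. If $a\neq0$, then (\ref{weights}) gives $m=-d$ and $k=0$. If $a=0$, then $c=0$ and $m\ge|d|$. In both cases $q_1=rk_1^2$, and the assertions follow. \done

\subsection{The HJB equation and the Lyapunov function}

\begin{theorem}\label{main}
The running cost is non-negative, and for all $x$ and $u$
\begin{equation}\label{square}
L+\dot V=r(u-u^*)^2.
\end{equation}
Hence $V$ solves the HJB equation, with $u^*$ as the unique minimizer. If $b>0$ and $kF$ is locally positive definite, then $V$ is a local Lyapunov function. If $V$ is positive definite and radially unbounded, then it is a global one.
\end{theorem}
{\bf Proof.}
Put $v=u+kf$. By Lemma \ref{collapse} we have $L\ge0$, $V=rb^{-1}(k_2s^2+2kF)$ and
$$
\dot s=bv,\qquad k\dot F=kf\,(df+bu).
$$
Since $b^{-2}(m^2-d^2)=k^2-2b^{-1}kd$, formula (\ref{Qsquares}) gives
\begin{equation}\label{lqr}
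L+2rb^{-1}k\dot F=r\left(k_2^2s^2+v^2\right).
\end{equation}
Adding the derivative $2rk_2sv$ of $rb^{-1}k_2s^2$ gives $L+\dot V=r(k_2s+v)^2$, which is (\ref{square}).

In closed loop $\dot V=-\ell\le0$, which proves the global Lyapunov assertion. Under the hypotheses of the local one $k\neq0$, so $m>0$ and $(s,x_2)$ are linear coordinates. In these coordinates $rb^{-1}(k_2s^2+2kF)$ is locally positive definite. \done

\begin{remark}
The right side of (\ref{lqr}) is the quadratic cost for the integrator $\dot s=bv$, and the feedback (\ref{feedback}) is just $v=-k_2s$. This explains the gains and the term $f^2$ in the cost. The additional proviso $kc\le0$ of \cite{source} always holds.
\end{remark}

\subsection{Limits of the trajectories}
Integrating (\ref{square}) along any trajectory gives
\begin{equation}\label{integrated}
\int_0^TL\,dt=V(x_0)-V(x(T))+r\int_0^T(u-u^*)^2\,dt.
\end{equation}
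Since $\ell\ge0$ and $\ell(0)=0$, the minimizers of $\ell$ are its zeros.

\begin{theorem}\label{limits}
\begin{enumerate}
\item[(i)] Every bounded closed loop trajectory converges to a point $p$ with $\ell(p)=0$. Its cost is $V(x_0)-V(p)$, and no trajectory from $x_0$ with limit $p$ costs less. If $V$ is radially unbounded, then every closed loop trajectory is bounded.
\item[(ii)] If $k>0$ and $\ell$ is convex, then $f$ vanishes only at $0$, $V$ is positive definite and radially unbounded, and every closed loop trajectory converges to the origin.
\end{enumerate}
\end{theorem}
{\bf Proof.}
(i) It is enough to show that a bounded trajectory has a limit $p$. Indeed, $V$ then converges while $\dot V\to-\ell(p)$, so $\ell(p)=0$. The other assertions follow from (\ref{integrated}) and $\dot V\le0$.

We use a standard level crossing argument. Suppose that a bounded scalar solution of $\dot y=\phi(y)+e(t)$, with $e(t)\to0$, has no limit. It crosses each point of $I=(\liminf y,\limsup y)$ in both directions at arbitrarily late times. Therefore \emph{$\phi$ vanishes on the interval $I$}. Thus $\dot y=e$ while $y\in I$, and so \emph{$e$ takes both signs}.

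In closed loop $\dot s=-\lambda s$ with $\lambda=bk_2\neq0$. Hence $s$ has constant sign and, being bounded, tends to $0$. Moreover
$$
\dot x_2=\dot s-m\dot x_1=\left[ax_2-mf(x_2)\right]-(a+\lambda)s,
$$
so $x_2$ converges by the crossing argument. If $m\neq0$, then $x_1=(s-x_2)/m$ converges too.

Let $m=0$, so that $x_2=s$ and $\dot x_1=ax_1+f(s)$. If $a\neq0$, the crossing argument applies to $x_1$, because $ay$ vanishes on no interval. If $a=0$ and $s\equiv0$, then $x_1$ is constant. If $a=0$ and $s\neq0$, then $x_1+F(s)/(\lambda s)$ has derivative $F(s)/s$, so it is eventually monotone. As $F(s)/s\to f(0)=0$, the bounded function $x_1$ converges.

(ii) Lemma \ref{collapse} gives $b>0$ and $m>0$. On the line $s=0$, parametrized by $x_2$, the function $\ell$ is a positive multiple of $f^2$. So $f^2$ is convex, and $|f(y)|$ does not decrease as $y$ moves away from $0$. Local positivity of $F$ gives $yf(y)>0$ at points arbitrarily close to $0$ on either side. Consequently $yf(y)>0$ for all $y\neq0$, and $F(y)\to\infty$ as $|y|\to\infty$. Thus $V$ is positive definite and radially unbounded. A zero of $\ell$ has $s=f=0$ and is therefore the origin, so (i) concludes the proof. \done

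\begin{remark}
Theorem 4 of \cite{source} ends by asserting convergence to a minimizer of the running cost, and convergence to the origin if that cost is convex. The cost meant is $\ell$, as spelled out in Theorem 1 of \cite{source}. By Lemma \ref{collapse}, the local Lyapunov provisos are equivalent to $k>0$. Hence (i) proves the first assertion under the global proviso, and (ii) proves the second under the local one. Theorems \ref{main} and \ref{limits} thus give the whole theorem when its provisos are kept in force. Boundedness in (i) is plainly necessary, and the next two examples show that the provisos cannot simply be dropped.
\end{remark}

All the examples have $r=q_2=1$ and satisfy the standing hypotheses.

\begin{example}
Let $a=c=d=0$, $b=q_1=1$ and $f(y)=y-y^3$, so that $k=1$. On the invariant line $s=0$ the closed loop is $\dot x_2=x_2^3-x_2$. The trajectory from $(-2,2)$ escapes to infinity, although $V$ is a local Lyapunov function.
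\end{example}

\begin{example}
Let $f(y)=y$, so that $\ell$ is a convex quadratic form. If $a=c=d=0$, $q_1=1$ and $b=-1$, then $k=-1$ and $\dot s=s$ in closed loop. If $a=b=1$ and $c=d=q_1=0$, then $k=0$ and $(e^t,0)$ is a closed loop trajectory. So (ii) can fail both for $k<0$ and for $k=0$. The latter failure is also visible in \cite[Example 7]{source}.
\end{example}

\begin{example}\label{unicycle}
The unicycle of \cite[Example 9]{source} has $a=c=d=0$, $b=q_1=1$, $f=\sin$ and $V=(x_1+x_2)^2+2-2\cos x_2$. The input $u=0$ keeps the state at $(-\pi,\pi)$ at no cost, whereas $V(-\pi,\pi)=4$.
\end{example}

\subsection{The free endpoint}
Reference \cite{source} calls $V$ the value function on the strength of the HJB equation alone. Example \ref{unicycle} shows that $V$ need not be the infimum in (\ref{problem}). The following supplement, which is not needed above, decides the question when $V$ is a global Lyapunov function.

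\begin{corollary}
Let $V$ be positive definite and radially unbounded. Then $V(x_0)$ is the infimum in (\ref{problem}) for every $x_0$ if and only if $f$ vanishes only at $0$, and in that case $u^*$ attains it. In particular, this holds if $k>0$ and $\ell$ is convex.
\end{corollary}
{\bf Proof.}
Restricting $V$ to $s=0$ and using Lemma \ref{collapse} shows that $k\neq0$, $a=c=0$, $m>0$, and that $F$ is positive definite and radially unbounded. If $f(y)=0$ with $y\neq0$, then resting at $(-y/m,y)$ costs nothing, although $V>0$ there.

Otherwise $yf(y)>0$ for $y\neq0$, and $u^*$ costs $V(x_0)$ by Theorem \ref{limits}(i). Take any trajectory of finite cost, so that $s$ and $u$ are square integrable. We claim that $f(x_2)$ is square integrable as well. This follows from (\ref{Qsquares}) unless $m=d>0$, in which case
$$
\dot F=df^2+bfu\ge\frac d2f^2-\frac{b^2}{2d}u^2.
$$
If the claim failed, we would have $F\to\infty$, and so $x_2\to+\infty$ or $x_2\to-\infty$. Since $\dot x_1$ has the sign of $x_2$, this would force $|s|\to\infty$, a contradiction.

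It follows that $\dot F$ is integrable, so $x_2$ is bounded. Choose $T_n\to\infty$ along which $s^2+f^2\to0$. Then $x(T_n)\to0$, and (\ref{integrated}) shows that the cost is at least $V(x_0)$. \done

\section{Problem Definition and Short Proof: Third Order Systems}\label{third}
\noindent The same square handles the system of \cite[Theorem 5]{source},
$$
\dot x_1=f(x_2),\qquad \dot x_2=df(x_2)+g(x_3),\qquad \dot x_3=bu.
$$
Here $b\neq0$, $f(0)=g(0)=0$ and $g$ is continuous. We take $f$ of class ${\mathcal C}^1$, since the cost contains $f'$. Let $F$ and $G$ be the primitives of $f$ and $g$ that vanish at $0$. Given $q_1,q_2\ge0$ and $q_3,r>0$, put
$$
k_i=\sqrt{q_i/r}\quad(i=1,2,3),\qquad k_4=\frac{k_1+dk_2}{bk_3},\qquad k_5=\frac{k_2}{bk_3},
$$
and $\sigma=k_1x_1+k_2x_2+k_3x_3$. The running cost, feedback and HJB solution of \cite{source} are
\begin{align*}
L&=r\left[\sigma^2+(k_4^2-2dk_4k_5)f^2+k_5^2g^2-2b^{-1}k_4f'x_3(df+g)+u^2\right],\\
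u^*&=-\sigma-k_4f-k_5g,\\
V&=rb^{-1}\left(k_3^{-1}\sigma^2+2W\right),\qquad W=bk_4k_5F(x_2)+k_4x_3f(x_2)+k_5G(x_3).
\end{align*}

\begin{theorem}\label{thirdorder}
These functions satisfy (\ref{square}), so $V$ solves the HJB equation with minimizer $u^*$. If near the origin $V$ is positive definite and $L(x,0)\ge0$, then $V$ is a local Lyapunov function. It is a global one if both conditions hold everywhere and $V$ is radially unbounded.
\end{theorem}
{\bf Proof.}
Put $v=u+k_4f+k_5g$. Then
$$
\dot\sigma=bk_3v,\qquad \dot W=(bk_4k_5f+k_4f'x_3)(df+g)+b(k_4f+k_5g)u,
$$
so $L+2rb^{-1}\dot W=r(\sigma^2+v^2)$. Adding the derivative $2r\sigma v$ of $rb^{-1}k_3^{-1}\sigma^2$ gives (\ref{square}). In closed loop $\dot V=-L(x,u^*)\le-L(x,0)$, which proves the rest. \done

\begin{remark}
Theorem 5 of \cite{source} repeats the two convergence assertions, and we do not claim them in third order. They again require a proviso, since the closed loop satisfies $\dot\sigma=-bk_3\sigma$, which is unstable for $b<0$.
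\end{remark}

\section{Conclusions}\label{conclusions}
The HJB and Lyapunov assertions of the main theorem of \cite{source}, and of its third order extension, each follow from two derivatives and one completed square. No unknown function has to be determined, because in both cases the problem differs from a scalar linear quadratic problem by a total derivative.

In second order the same reduction leaves a scalar closed loop equation with exponential forcing. This yields convergence of every bounded trajectory, and global convergence to the origin when $k>0$ and the closed loop cost is convex. The boundary term in (\ref{integrated}) explains why the feedback is optimal among trajectories with the same limit, while $V$ may exceed the optimal cost when the endpoint is free.

\end{document}
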